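# Proper Costs for Principal Component Analysis on Manifolds: A Classification

Claude

*Autonomous unpublished manuscript*

**Abstract.** A cost for principal component analysis (PCA) is *proper* if its optimal subspaces of different dimensions form a chain for every data set. Tabaghi, Khanzadeh, Wang and Mirarab found one proper cost in spherical geometry and, under a diagonalizability assumption, one in hyperbolic geometry. We determine all proper costs and the manifolds that carry them. Consider a complete Riemannian manifold on which two nearby points have only one principal geodesic. It has a proper cost if and only if it is a Euclidean, hyperbolic or real projective space, and the cost is then unique up to scale. No smoothness or continuity of the cost is assumed. In these three geometries, nestedness for a single pair of dimensions, near a single data set, already determines any cost that is continuous at zero. On analytic Hadamard manifolds of dimension $D$, every other smooth analytic cost fails to be nested for almost every data set of at least $4D^2$ points.

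**Index Terms:** principal component analysis, nested subspaces, Riemannian manifolds, constant curvature.

## I. INTRODUCTION

Principal component analysis solves one approximation problem in each dimension. It finds the point, the line, the plane, and so on, with the least mean squared distance to the data [2]. These solutions fit together: the best point lies on the best line, which lies in the best plane. This is why a single ordered list of components serves every target dimension.

The property can be lost when the space is curved [4] or the squared distance is replaced by a robust loss [8], [9]. Many methods therefore impose nestedness by construction [3], [5], [6], [7], [9], [10], and give up the guarantee of optimality in each dimension.

Tabaghi *et al.* [1] recover both properties by adapting the loss to the curvature. A point at distance $r$ from a subspace is charged $\sin^2 r$ on the sphere and $\sinh^2 r$ in hyperbolic space. Their main results [1, Thms. 2 and 4] obtain nested optimal subspaces from an eigenequation. The hyperbolic result assumes that the second-moment matrix is diagonalizable in a Lorentzian sense. Their work does not decide whether other losses are proper, and they remark that the approach may not extend to other manifolds.

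We strengthen their sufficient condition to a characterization. Section II shows that nestedness forces a linear relation between the first variations of two distances. Section III removes the diagonalizability assumption (Theorem 1) and solves the relation in constant curvature (Theorem 2). Section IV solves it on a general manifold, where it determines the curvature as well as the loss. This gives a local classification (Theorem 3), the global classification that is our main result (Theorem 4), and an almost-sure statement for samples of fixed size (Theorem 5). The Appendix contains all proofs.

### A. Preliminaries and Notations

Throughout, $\mathcal M$ is a connected smooth Riemannian manifold without boundary, of dimension $D\ge2$, with distance $d$ and open balls $B(p,r)$. We use standard facts on Jacobi fields and space forms [15]. A *convex ball* is a relatively compact, strongly convex ball on which $\log_p x$ is smooth in $(p,x)$. Its *chords* are its maximal geodesic segments.

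As in [1], a $K$-dimensional *affine subspace* is a set $\exp_p(H)$, where $H\subseteq T_p\mathcal M$ is a $K$-dimensional linear subspace. If $\mathcal M$ is incomplete, we use the part of $H$ on which $\exp_p$ is defined. A *line* is a one-dimensional affine subspace.

A *data set* $\mathcal X=(x_1,\dots,x_N)$ may contain repetitions. We identify it with its empirical measure, and $\mathbb E_N$ denotes the empirical mean. A *density* is a smooth, compactly supported probability density.

For $C\in\mathbb R$, let $\mathrm{sn}_C$ solve $y''+Cy=0$, $y(0)=0$, $y'(0)=1$, and put $\mathrm{cs}_C=\mathrm{sn}_C'$. Thus $\mathrm{sn}_C(r)$ is $\sin r$, $r$ or $\sinh r$ for $C=1,0,-1$.

## II. PROPER COSTS — REVISITED

### A. Nested Optimality

A *distortion* is a nondecreasing function $f:[0,\infty)\to[0,\infty)$ that vanishes exactly at $0$. Every strictly increasing function is a distortion after subtracting a constant. For a measure $\mu$ and an affine subspace $S$, let
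$$\mathrm{cost}_f(S\mid\mu)=\int f\big(d(x,S)\big)\,d\mu(x).$$
We call $S$ *$f$-optimal* if it minimizes this cost among affine subspaces of its dimension.

**Definition 1.** A distortion $f$ is *proper* if every data set has a chain $S_0\subset\dots\subset S_{D-1}$ of $f$-optimal subspaces with $\dim S_K=K$.

This is the notion of [1], with $S_0$ as the centroid. Our converse results need much less.

**Definition 2.** Let $0\le K<L<D$. A data set is *$(K,L)$-nested for $(f,g)$* if some $f$-optimal $K$-dimensional subspace lies in some $g$-optimal $L$-dimensional subspace.

Allowing $f\ne g$ covers methods that center the data with one loss and fit subspaces with another.

### B. Relations Between First Variations

Fix distortions $f,g$ and an open set $\Omega\subseteq\mathcal M$. Let manifolds $\mathcal A$ and $\mathcal B$ parameterize families of $K$- and $L$-dimensional subspaces. Let $\mathcal I\subset\mathcal A\times\mathcal B$ be a submanifold of nested pairs. We call the families *regular* if:

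1. In each family, the distance from $x\in\Omega$ to the subspace is jointly continuous, and its level sets in $\Omega$ have measure zero.
2. The functions $F_\varphi=\mathrm{cost}_f(\cdot\mid\varphi)$ on $\mathcal A$ and $G_\varphi=\mathrm{cost}_g(\cdot\mid\varphi)$ on $\mathcal B$ are smooth for every $\varphi\in C_c^\infty(\Omega)$.

**Definition 3.** The space of *relations* at $z\in\mathcal I$ is
$$\mathcal R(z)=\{(\xi,\eta)\in T_z(\mathcal A\times\mathcal B):\ dF_\varphi(\xi)=dG_\varphi(\eta)\text{ for all }\varphi\in C_c^\infty(\Omega)\}.$$

Nestedness imposes $\operatorname{codim}\mathcal I$ equations on the optimal pair. They can survive all perturbations of the data only if there are at least as many relations.

**Proposition 1.** *Let the families be regular, and suppose that $\dim\mathcal R(z)<\operatorname{codim}\mathcal I$ on a compact set $\mathcal K\subseteq\mathcal I$. Then every density $\varphi_0$ on $\Omega$ is a total-variation limit of densities $\varphi$, supported in one compact subset of $\Omega$, with the following property. If data sets $\mathcal X_j\subset\operatorname{supp}\varphi$ converge weakly to $\varphi$, then for large $j$ no pair in $\mathcal K$ consists of an $f$-optimal and a $g$-optimal subspace for $\mathcal X_j$.*

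## III. PCA IN CONSTANT CURVATURE

Let $\mathbb M_C^D$ be the hyperbolic, Euclidean or real projective space of curvature $C$, for $C<0$, $C=0$ or $C>0$ respectively. The spherical subspaces $\mathbb S^D\cap(p\oplus H)$ of [1] are invariant under $x\mapsto-x$, and the zero-dimensional ones are antipodal pairs. Their spherical PCA is therefore PCA on $\mathbb{RP}^D$.

### A. Affine Subspaces and the Projection Distance

After rescaling, $C\in\{-1,0,1\}$. We represent $\mathbb M_C^D$ by
$$\{x\in\mathbb R^{D+1}:\ x_0^2+C(x_1^2+\dots+x_D^2)=1\},$$
with $x_0>0$ if $C\le0$, and with $x\sim-x$ if $C=1$. Affine subspaces are the nonempty sections by linear subspaces. The isometry group is transitive on nested pairs of given dimensions. For $S=\{x_i=0,\ i>K\}$ we have [1, Props. 1 and 5]
$$\mathrm{sn}_C^2\, d(x,S)=\sum_{i>K}x_i^2. \tag{1}$$

We call a distortion *standard* if it is a positive multiple of $\mathrm{sn}_C^2$ on $[0,\operatorname{diam}\mathbb M_C^D)$.

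**Proposition 2.** *Let $\Omega=\mathbb M_C^D$, and let $\mathcal A,\mathcal B$ consist of all affine subspaces of dimensions $K<L<D$. These families are regular. If $f$ and $g$ are continuous at $0$ and some nested pair has a nonzero relation, then $f$ and $g$ are standard.*

### B. Minimum Distortion Subspaces

*1) Review of existing work:* The distortion $\mathrm{sn}_C^2$ is proper for $C=0$ by classical PCA, and for $C>0$ by [1, Thm. 2]. For $C=-1$, write $[x,y]=x^\top J_Dy$, where $J_D=\operatorname{diag}(-1,I_D)$. The result [1, Thm. 4] assumes that $C_x=\mathbb E_N[x_nx_n^\top]$ is $J_D$-diagonalizable, and its authors conjecture that symmetry suffices for this. The eigenproblem belongs to the theory of trace minimization for semidefinite pencils [11], [12]. Kume *et al.* [10] use related eigenproblems to fit successive codimension-one sections in every curvature.

For other losses, Lerman and Maunu [8] identify the lack of nestedness as a difficulty in robust subspace recovery. Szwagier and Pennec [9] illustrate it with examples and restore nestedness by optimizing over flags. We know of no earlier classification of the losses that are nested, even in $\mathbb R^D$.

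*2) Existence of a proper cost:* We first remove the diagonalizability assumption. The spectral part of the next theorem is in the spirit of [11], [12], and we regard it as a supporting result. We give a short direct proof.

**Theorem 1.** *Let $\mathcal X\subset\mathbb H^D$ be any data set. Then $C_x=V\operatorname{diag}(\lambda_0,\dots,\lambda_D)V^\top$, where $V=(v_0,\dots,v_D)$ satisfies $V^\top J_DV=J_D$, $v_0\in\mathbb H^D$, $\lambda_1\ge\dots\ge\lambda_D\ge0$ and $\lambda_0=1+\sum_{i\ge1}\lambda_i$. Every affine subspace $S$ of dimension $K<D$ satisfies*
$$\mathrm{cost}_{\sinh^2}(S\mid\mathcal X)\ \ge\ \sum_{i>K}\lambda_i+\lambda_0\sinh^2 d(v_0,S).$$
*Equality holds for $S_K=\mathbb H^D\cap\operatorname{span}(v_0,\dots,v_K)$. Hence $\sinh^2$ is proper, and every optimal subspace contains $v_0$.*

**Remark 1.** The conjecture of [1] thus holds for all second-moment matrices of hyperbolic data. It fails for general symmetric matrices: if $n\neq0$, $[n,n]=0$ and $A=nn^\top$, then $AJ_D$ is nonzero and nilpotent.

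*3) Uniqueness of the proper cost:* A nonstandard choice fails for every pair of dimensions and near every data set.

**Theorem 2.** *Let $0\le K<L<D$. Let $f,g$ be distortions on $\mathbb M_C^D$ that are continuous at $0$ and not both standard. Then every data set is a $1$-Wasserstein limit of densities $\varphi$ with the following property. If $\mathcal X_j\subset\operatorname{supp}\varphi$ converge weakly to $\varphi$, only finitely many $\mathcal X_j$ are $(K,L)$-nested for $(f,g)$.*

In particular, data sets that are not $(K,L)$-nested are dense. Independent samples from such a $\varphi$ are almost surely not nested once they are large enough. In $\mathbb R^D$, this applies to $r^q$ for every positive $q\ne2$, to Huber's loss, and to every bounded continuous distortion.

## IV. RIEMANNIAN PCA

### A. Lines and the Projection Distance

On a flat two-dimensional torus, a dense line passes through every point. It has cost zero for all data, so every continuous distortion is proper for a trivial reason. To exclude this, we ask that PCA have a unique answer for two nearby points.

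**Definition 4.** $\mathcal M$ is *identifiable* if every point has a neighborhood in which any two distinct points lie on exactly one line of $\mathcal M$.

This holds whenever every $\exp_p$ is a diffeomorphism, as on Hadamard manifolds. It also holds on spheres, on real and complex projective spaces, and on a convex ball of any Riemannian manifold.

**Claim 1.** *If $\mathcal M$ is identifiable, each point is the center of arbitrarily small convex balls that meet every line in at most one chord.*

**Claim 2.** *If $\mathcal M$ is identifiable and $f(0+)>0$, some data set is not $(0,1)$-nested for $(f,f)$.*

Let $\gamma$ be a unit-speed geodesic with $\gamma(0)=p$ and $\gamma'(0)=e$. Near $p$ we use Fermi coordinates $x=\exp_{\gamma(t)}w$, where $w\perp\gamma'(t)$. Put $r=d(x,p)$ and $\rho=\|w\|$. Move $p$ with velocity $\xi$, and move $\gamma$ through geodesics with normal Jacobi field $\eta$. The first variation formula gives
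$$\dot r=-\langle\log_px,\xi\rangle/r,\qquad \dot\rho=-\langle w,\eta(t)\rangle/\rho. \tag{2}$$
Accordingly, let $\mathcal R(p,e)$ be the vector space of pairs $(\xi,\eta)$ for which
$$f'(r)\,\frac{\langle\log_px,\xi\rangle}{r}=g'(\rho)\,\frac{\langle w,\eta(t)\rangle}{\rho} \tag{3}$$
holds, in the sense of distributions, on the part of some neighborhood of $p$ where $w\ne0$.

**Proposition 3.** *Let $f,g$ be distortions continuous at $0$. There is a number $C_f$, depending only on $f$, such that the following hold on every $\mathcal M$.*

1. *$\dim\mathcal R(p,e)\le D-1$.*
2. *If equality holds, every tangent plane containing $e$ has sectional curvature $C_f$.*
3. *If equality holds and $\mathcal M$ has constant curvature $C$, then $f$ and $g$ are positive multiples of $\mathrm{sn}_C^2$ near $0$.*

### B. Minimum Distortion Points and Lines

*1) Review of existing work:* The closest earlier result is due to Huckemann and Ziezold [4]. For $f(r)=r^2$, they show that curvature can make the principal geodesic miss the Fréchet mean. Principal geodesic analysis [3] and HoroPCA [7] fix a mean first. Principal nested spheres [5] remove one dimension at a time, and Pennec [6] optimizes a whole flag. These works do not decide whether another distortion could compensate for the curvature of a given manifold.

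*2) The classification:* We begin with data concentrated in small regions.

**Theorem 3.** *Let $\mathcal M$ be identifiable, not necessarily complete, and let $f,g$ be distortions continuous at $0$. The following are equivalent.*

1. *Every point has a neighborhood in which all data sets are $(0,1)$-nested for $(f,g)$.*
2. *$\mathcal M$ has constant curvature $C$, and $f,g$ are positive multiples of $\mathrm{sn}_C^2$ near $0$.*

Since convex balls are identifiable, this covers local PCA on every Riemannian manifold. The global statement is our main result.

**Theorem 4.** *Let $\mathcal M$ be complete and identifiable, and let $f$ be any distortion. The following are equivalent.*

1. *$f$ is proper.*
2. *For every data set, some $f$-optimal point lies on some $f$-optimal line.*
3. *$\mathcal M$ is isometric to some $\mathbb M_C^D$, and there is $\alpha>0$ with $f=\alpha\,\mathrm{sn}_C^2$ at all distances that occur in $\mathcal M$.*

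**Remark 2.** The obstacle to extending [1] is therefore geometric, and closed-form exponential and logarithmic maps do not remove it. For $n\ge2$, there is no proper cost on positive definite $n\times n$ matrices with the affine-invariant metric, or on the planar shape space $\mathbb{CP}^n$. There is none on the sphere either, unless antipodal points are identified.

*3) Almost every data set:* For analytic costs, failure is the rule at a fixed sample size.

**Theorem 5.** *Let $\mathcal M$ be a real-analytic Hadamard manifold. Let $f,g$ be distortions that extend to even real-analytic functions on $\mathbb R$. Exclude the case in which $\mathcal M=\mathbb M_C^D$ and both distortions are standard. Then for $N\ge4D^2$, the data sets that are $(0,1)$-nested for $(f,g)$ form a null subset of $\mathcal M^N$.*

*If $\mathcal M$ is Euclidean or hyperbolic, the same holds for every $K<L<D$ when*
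$$N\ge\big((L+1)(D-L)+(K+1)(L-K)+1\big)^2.$$

For example, draw $N\ge4D^2$ independent points from any absolutely continuous distribution on a nonflat analytic Hadamard manifold. Almost surely, their Fréchet mean lies on no least-squares principal geodesic. We do not claim that these sample sizes are the smallest possible.

## APPENDIX

We use the pullback $h(a)$ of a distribution $h$ on $\mathbb R$ by a smooth function $a$ with $da\ne0$ [14, §6.1]. It obeys the chain rule $\partial_s h(a_s)=h'(a_s)\,\partial_sa_s$. It vanishes near $x$ only if $h$ vanishes near $a(x)$.

We also use two elementary facts. If a distortion is continuous at $0$, its distributional derivative is nonzero on every interval $(0,\epsilon)$. A monotone function whose distributional derivative is smooth on an open interval is itself smooth there.

**Lemma 1.** *Suppose $\alpha\,h(a)=\beta\,k(b)$ near $x$, where $h,k$ are distributions and $\alpha,\beta,a,b$ are smooth. If $\alpha(x)\ne0$ and $da,db$ are independent at $x$, then $h$ is smooth near $a(x)$.*

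*Proof.* Take local coordinates $(a,b,y)$. Divide by $\alpha$ and integrate against a test function $\chi(b,y)$ of integral one. This gives
$$h(a)=\Big\langle k,\ \int\chi(\cdot,y)\,(\beta/\alpha)(a,\cdot,y)\,dy\Big\rangle,$$
which is smooth in $a$. ∎

### 1) Claim 1

Take a convex ball $U$ inside a neighborhood from Definition 4, and let $\Gamma$ be a line. The chord through two distinct points of $\Gamma\cap U$ extends to a line, which must be $\Gamma$. So $\Gamma$ contains that chord. If $\Gamma\cap U$ had a point off the chord, $\Gamma$ would contain all segments from that point to the chord. Their union has Hausdorff dimension two, whereas a smooth curve has dimension one. ∎

### 2) Claim 2

Scale $f$ so that $f(0+)=1$. In a ball from Claim 1, take four distinct points on a chord and two copies of a point $y$ off it. Make the diameter $\delta$ of the data so small that $f(\delta)<1.2$.

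The summed cost of $y$ is below $4.8$, and that of any other point is at least $5$. The line through the four points has summed cost below $2.4$. A line through $y$ contains at most one of the four, so its summed cost is at least $3$. ∎

### 3) Proposition 1

We use the dimension count familiar from parametric transversality [16]. Put $k=\dim\mathcal I+1$. The image of the linear map
$$\varphi\mapsto\Phi_\varphi(z)=(dF_\varphi,-dG_\varphi)\in T_z^*(\mathcal A\times\mathcal B)$$
has annihilator $\mathcal R(z)$. So the map has rank at least $k$ for $z\in\mathcal K$.

Densities span $C_c^\infty(\Omega)$. By compactness, we can therefore choose densities $\varphi_1,\dots,\varphi_m$ and cover $\mathcal K$ by finitely many open sets $O\subseteq\mathcal I$ with the following property. On each $O$, some $k$ coordinates of $\Phi_{\varphi_0+\sum\theta_i\varphi_i}(z)$ have rank $k$ as functions of $\theta\in\mathbb R^m$.

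Their common zero set in $O\times\mathbb R^m$ is a manifold of dimension $m-1$, so its projection to $\mathbb R^m$ is null. Choose $\theta$ outside these null sets, with arbitrarily small positive entries, and put
$$\varphi=\frac{\varphi_0+\sum_i\theta_i\varphi_i}{1+\sum_i\theta_i}.$$
No pair in $\mathcal K$ is critical for both $F_\varphi$ and $G_\varphi$.

Now let $\mathcal X_j\to\varphi$ as in the statement. If $S_j\to S$ in $\mathcal A$, the law of $d(x,S_j)$ under $\mathcal X_j$ converges weakly to the law of $d(x,S)$ under $\varphi$. The limit has no atoms. On the relevant interval, $f$ is bounded and has countably many discontinuities. Hence
$$\mathrm{cost}_f(S_j\mid\mathcal X_j)\to F_\varphi(S), \tag{4}$$
and likewise for $g$. If infinitely many $\mathcal X_j$ had an optimal pair in $\mathcal K$, a limit point of these pairs would minimize both $F_\varphi$ and $G_\varphi$. It would be critical for both, a contradiction. ∎

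### 4) Proposition 2

For an isometry $h$, we have $F_\varphi(hS)=\int f(d(x,S))\varphi(hx)\,dx$. This is smooth in $h$, and $h\mapsto hS$ is a submersion onto $\mathcal A$. Hence $F_\varphi$ is smooth, and so is $G_\varphi$. The other regularity condition follows from (1).

Write $x=(u,v,w)\in\mathbb R^{K+1}\times\mathbb R^{L-K}\times\mathbb R^{D-L}$. By transitivity, the pair is $S=\{v=0,w=0\}$ and $T=\{w=0\}$. For $C=1$ we compute on the covering sphere. Put
$$a=\|v\|^2+\|w\|^2,\qquad b=\|w\|^2.$$
Write $f=\tilde f\circ\mathrm{sn}_C^2$ and $g=\tilde g\circ\mathrm{sn}_C^2$. Here $\tilde f,\tilde g$ are defined on $I=(0,1)$ if $C=1$, and on $I=(0,\infty)$ otherwise.

On the set where $u,v,w$ are all nonzero, $(a,b)$ is a submersion onto $\{(a,b)\in I^2:b<a\}$. Each fiber is a product of a quadric in $u$ and two spheres, and each factor spans its vector space. Thus a nonzero bilinear form in two of $u,v,w$ is nonzero somewhere on every fiber.

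The tangent vectors to $\mathcal A$ at $S$ correspond bijectively to the infinitesimal isometries
$$\begin{pmatrix}0&-\operatorname{diag}(C,I_K)P^\top\\ P&0\end{pmatrix},\qquad P=\begin{pmatrix}P_1\\P_2\end{pmatrix}\in\mathbb R^{(D-K)\times(K+1)}.$$
Moving $S$ in this direction gives $\dot a=-2(v^\top P_1u+w^\top P_2u)$. Similarly, a tangent vector at $T$ corresponds to a matrix $(Q_1\ Q_2)$ and gives $\dot b=-2(w^\top Q_1u+w^\top Q_2v)$. A relation therefore yields
$$\tilde f'(a)\,(v^\top P_1u+w^\top P_2u)=\tilde g'(b)\,(w^\top Q_1u+w^\top Q_2v).$$

The reflections $v\mapsto-v$ and $w\mapsto-w$ preserve $a$ and $b$. Separating terms by parity gives $\tilde f'(a)\,v^\top P_1u=0$, $\tilde g'(b)\,w^\top Q_2v=0$, and
$$\tilde f'(a)\,w^\top P_2u=\tilde g'(b)\,w^\top Q_1u. \tag{5}$$
Neither $\tilde f'$ nor $\tilde g'$ is zero on $I$. Hence $P_1=0$ and $Q_2=0$, and $P_2=0$ if and only if $Q_1=0$. For a nonzero relation, both $P_2$ and $Q_1$ are nonzero.

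Lemma 1 applied to (5) shows that $\tilde f'$ and $\tilde g'$ are smooth on $I$. Restricting (5) to a fiber gives
$$\tilde f'(a)P_2=\tilde g'(b)Q_1\qquad\text{for all }b<a\text{ in }I.$$
Any two values of $a$ have a common smaller $b$, and any two values of $b$ have a common larger $a$. So both derivatives are constant. Since $f(0+)=g(0+)=0$, both distortions are standard. ∎

### 5) Proposition 3

We may assume $\mathcal R(p,e)\neq0$. This space is finite-dimensional, so (3) holds for all its elements on one small ball $B(p,2\epsilon)$.

*Step 1: smoothness.* Let $(\xi,\eta)$ be a nonzero element. If $\eta\ne0$, choose $0<|t|<\epsilon$ with $\eta(t)\ne0$. Taking $w$ parallel to $\eta(t)$ gives, for every $\rho\in(0,\epsilon)$, a point where $t\ne0$ and the coefficient of $g'$ in (3) is nonzero.

If $\xi\ne0$, take $\log_px$ neither parallel to $e$ nor orthogonal to $e$ or $\xi$. This gives, for every $r\in(0,\epsilon)$, a point where $t\ne0$, $w\ne0$ and the coefficient of $f'$ is nonzero.

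Neither $f'$ nor $g'$ is zero on $(0,\epsilon)$. It follows that both $\xi$ and $\eta$ are nonzero.

At the chosen points, $dr$ and $d\rho$ are independent. Otherwise $x$, $p$ and $\gamma(t)$ would lie on one chord, forcing $t=0$ or $w=0$. By Lemma 1, $f$ and $g$ are smooth on $(0,\epsilon)$. So (3) holds pointwise on $B(p,\epsilon)\cap\{w\ne0\}$. Extend $f$ and $g$ to even functions.

*Step 2: restriction to the line.* Fix $0<|t|<\epsilon$ and a unit vector $n\perp\gamma'(t)$. Let $\Lambda(s)$ be the left side of (3) at $\exp_{\gamma(t)}(sn)$. It is smooth near $s=0$, and
$$\Lambda(s)=g'(s)\langle n,\eta(t)\rangle\qquad(s\ne0). \tag{6}$$
The right side is odd, so $0=\Lambda(0)=f'(t)\langle e,\xi\rangle$. Since $f'(t)\neq0$ for some $t$, we get $\xi\perp e$. By Step 1, the map $(\xi,\eta)\mapsto\xi$ is injective. This proves statement 1.

*Step 3: a matrix identity.* Suppose that $\dim\mathcal R(p,e)=D-1$. Identify the normal spaces of $\gamma$ with $e^\perp$ by parallel transport. Normal Jacobi fields solve $\eta''+R(t)\eta=0$, where $R(t)$ is the symmetric curvature operator along $\gamma$. The relations are the pairs $(\xi,Z\xi)$, $\xi\in e^\perp$, for a nonzero matrix solution $Z$ of this equation.

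Let $Y$ be the matrix solution with $Y(0)=0$ and $Y'(0)=I$. The differential of $\log_p$ at $\gamma(t)$ sends $n$ to $tY(t)^{-1}n$. Since $\xi\perp e$,
$$\Lambda'(0)=f'(t)\langle Y(t)^{-1}n,\xi\rangle.$$
Choose $t,n,\xi$ with $\langle n,Z(t)\xi\rangle\ne0$. Then (6) shows that the finite limit $c=\lim_{s\to0}g'(s)/s$ exists. Differentiating (6) for all $t,n,\xi$ now gives $f'Y^{-1}=cZ^\top$. With $W=cZ$, this reads
$$W(t)^\top Y(t)=f'(t)I\qquad(0<|t|<\epsilon). \tag{7}$$

*Step 4: the curvature.* Divide (7) by $t$ and let $t\to0$. The limit $\kappa=\lim f'(t)/t$ exists, and $W(0)=\kappa I$. Since $R$ is symmetric, the Wronskian is constant:
$$W^\top Y'-W'^\top Y=\kappa I.$$
Add this to the derivative of (7) and substitute $W^\top=f'Y^{-1}$. We obtain
$$2f'(t)\,Y(t)^{-1}Y'(t)=\big(f''(t)+\kappa\big)I.$$
On the other hand, $Y^{-1}Y'=t^{-1}I-\frac t3R(0)+O(t^2)$. Fix a sequence $t_j\downarrow0$ with $f'(t_j)\ne0$, depending only on $f$. Then $R(0)=C_fI$, where
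$$C_f=\lim_{j\to\infty}\frac3{t_j}\left(\frac1{t_j}-\frac{f''(t_j)+\kappa}{2f'(t_j)}\right).$$
This number depends only on $f$, which proves statement 2. If equality in statement 1 never occurs for $f$, any value of $C_f$ will do.

*Step 5: the distortions.* In constant curvature $C$, we have $Y=\mathrm{sn}_C\,I$ and $W=\kappa\,\mathrm{cs}_C\,I+\mathrm{sn}_C\,W'(0)$. So (7) becomes
$$f'I=\kappa\,\mathrm{sn}_C\,\mathrm{cs}_C\,I+\mathrm{sn}_C^2\,W'(0)^\top.$$
As $f'$ is odd, $W'(0)=0$. Thus $f=\frac\kappa2\mathrm{sn}_C^2$ near $0$, and $\kappa>0$. At points with $t=0$, we have $r=\rho$ and $w=\log_px$, so (3) gives $cf'=\kappa g'$. This proves statement 3. ∎

### 6) Theorem 1

Let $\beta(y,y')=\mathbb E_N\big[[x_n,y][x_n,y']\big]$. On $\mathbb H^D$, the function $\beta(p,p)=\mathbb E_N[\cosh^2d(x_n,p)]$ tends to infinity as $p$ leaves compact sets. Let $v_0$ be a minimizer. Stationarity gives $\beta(v_0,y)=0$ for all $y\in v_0^\perp$.

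The Lorentzian product is positive definite on $v_0^\perp$. So this space has an orthonormal basis $v_1,\dots,v_D$ that diagonalizes $\beta$, with nonincreasing values $\lambda_i=\beta(v_i,v_i)\ge0$. Put $\lambda_0=\beta(v_0,v_0)$. The coordinates of the data in the basis $V$ have second-moment matrix $\operatorname{diag}(\lambda_i)$. This is the stated factorization, and $[x_n,x_n]=-1$ gives the formula for $\lambda_0$.

Let $s=d(v_0,S)$. The nearest point of $S$ is $q=\cosh(s)v_0+\sinh(s)n_1$ for a unit vector $n_1\in v_0^\perp$. The vector $h=\sinh(s)v_0+\cosh(s)n_1$ is a unit normal to $S$ at $q$. If $s=0$, take $n_1$ to be any unit normal.

Complete $h$ to an orthonormal basis $h,n_2,\dots,n_{D-K}$ of the normal space at $q$. The added vectors are orthogonal to $q$ and $h$, hence to $v_0$ and $n_1$. By (1),
$$\mathrm{cost}_{\sinh^2}(S\mid\mathcal X)=\beta(h,h)+\sum_{i\ge2}\beta(n_i,n_i)\ge\lambda_0\sinh^2s+\sum_{i\ge1}\beta(n_i,n_i).$$
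Ky Fan's principle [13] says that the trace of a symmetric form on an $m$-dimensional subspace is at least the sum of its $m$ smallest eigenvalues. So the last sum is at least $\sum_{i>K}\lambda_i$. Equality for $S_K$ follows from (1). ∎

### 7) Theorem 2

The nested pairs form a submanifold $\mathcal I$ of codimension $(K+1)(D-L)>0$. By Proposition 2, all relation spaces are zero. Approximate the given data set by a density $\varphi_0$. If $C>0$, apply Proposition 1 with $\mathcal K=\mathcal I$.

If $C\le0$, choose $o$ with $\varphi_0(o)>0$, and $\ell$ with $\operatorname{supp}\varphi_0\subset B(o,\ell)$. Apply Proposition 1 with the compact set $\mathcal K=\{(S,T)\in\mathcal I:d(o,S)\le3\ell\}$. Fix a $K$-dimensional subspace $S^\circ$ through $o$. Since $f(0+)=0$, the inequality
$$\mathrm{cost}_f(S^\circ\mid\mu)<f(2\ell)\,\mu\big(B(o,\ell)\big)$$
holds for $\mu=\varphi_0$. It persists for the approximations $\varphi$ close enough to $\varphi_0$. By (4) and weak convergence, it then holds for $\mathcal X_j$ with $j$ large.

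The right side is a lower bound for the cost of any $S$ with $d(o,S)>3\ell$. So a nested optimal pair for $\mathcal X_j$ would lie in $\mathcal K$, which Proposition 1 excludes. ∎

### 8) Theorem 3

*1 ⇒ 2.* Fix a point $o$ and a unit vector $e_0\in T_o\mathcal M$, with geodesic $\gamma_0$. Let $U$ be a ball about $o$ from Claim 1 in which all data sets are nested.

*The families.* Let $\mathcal B$ be the manifold of unit-speed geodesics that start near $o$ on the local hypersurface $\Sigma=\exp_o(e_0^\perp)$, with velocity near $e_0$. A tangent vector to $\mathcal B$ is determined by the normal part of its Jacobi field. Indeed, the tangential part is a constant multiple of $\gamma'$, and $\gamma'(0)$ is transverse to $\Sigma$.

Shrink $\mathcal B$. By the inverse function theorem with parameters, there is $\tau>0$ such that the Fermi maps of all $\gamma\in\mathcal B$ embed $\{|t|<\tau,\|w\|<\tau\}$ in $U$. Take $\delta<\tau/4$, put $\mathcal A=\Omega=B(o,\delta)$, and shrink $\mathcal B$ again so that $\gamma(0)\in\Omega$.

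For $x\in\Omega$, the distance to the whole line of $\gamma$ is below $2\delta$. By Claim 1, it is attained at some $\gamma(t)$ with $|t|<4\delta$. It therefore equals the Fermi coordinate $\rho$.

Write $F_\varphi$ in normal coordinates and $G_\varphi$ in Fermi coordinates, using smoothly varying orthonormal frames. The parameter then enters only through $\varphi$ and a smooth Jacobian. Hence the families are regular. The pairs $(p,\gamma)$ with $w(p)=0$ form a submanifold $\mathcal I$ of codimension $D-1$. By (2), $\mathcal R(p,\gamma)$ embeds in $\mathcal R(p,e)$, where $e$ is the direction of $\gamma$ at $p$.

*Localizing the optimal pair.* Let $\mathcal K$ be any compact neighborhood of $(o,\gamma_0)$ in $\mathcal I$, and put $q=\gamma_0(\delta/2)$. By Claim 1, a line through a point near $o$ and a point near $q$ extends the chord through them. This chord depends continuously on the two points. So for small $\sigma$, every pair consisting of a point $p\in B(o,\sigma)$ and a line through $p$ that meets $B(q,\sigma)$ belongs to $\mathcal K$.

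Consider the inequalities
$$\begin{aligned}\mathrm{cost}_f(o\mid\mu)&<f(\sigma/2)\,\mu\big(B(o,\sigma/2)\big),\\ \mathrm{cost}_g(\gamma_0\mid\mu)&<g(\sigma/2)\,\mu\big(B(q,\sigma/2)\big).\end{aligned} \tag{8}$$
They force every optimal point into $B(o,\sigma)$ and every optimal line to meet $B(q,\sigma)$.

Choose $\theta>0$ with $\theta f(\delta)<(1-\theta)f(\sigma/2)$. Since $f(0+)=g(0+)=0$, the inequalities hold for a density $\varphi_0$ with mass $1-\theta$ close enough to $o$ and mass $\theta$ close enough to $q$. They persist for densities $\varphi$ on $\Omega$ that are close to $\varphi_0$ in total variation. By (4), they also hold eventually along any sequence $\mathcal X_j\to\varphi$ in $\operatorname{supp}\varphi$. These $\mathcal X_j$ are nested, so they have optimal pairs in $\mathcal K$.

*Conclusion.* By Proposition 1, some pair in $\mathcal K$ has at least $D-1$ independent relations. Since $o$, $e_0$ and $\mathcal K$ were arbitrary, $\dim\mathcal R(p,e)=D-1$ on a dense subset of the unit tangent bundle. By Proposition 3 and continuity of curvature, every sectional curvature equals $C_f$. Statement 3 of that proposition then identifies $f$ and $g$.

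*2 ⇒ 1.* Choose $\epsilon$ so small that $B(o,10\epsilon)$ is isometric to a ball in $\mathbb M_C^D$, both balls satisfy Claim 1, and $f,g$ are multiples of $\mathrm{sn}_C^2$ on $[0,10\epsilon]$. Take data in $B(o,\epsilon)$.

In either space, a point or line that misses $B(o,3\epsilon)$ costs more than one through a data point. The remaining points and lines correspond under the isometry, and they have the same distances to the data. The conclusion follows because $\mathrm{sn}_C^2$ is proper on $\mathbb M_C^D$. ∎

### 9) Theorem 4

The implication 1 ⇒ 2 is immediate. The implication 3 ⇒ 1 follows from classical PCA, [1, Thm. 2] and Theorem 1.

Assume statement 2. By Claim 2, $f$ is continuous at $0$. By Theorem 3, $\mathcal M$ has constant curvature $C$. After rescaling the metric and $f$, we have $C\in\{-1,0,1\}$ and $f=\mathrm{sn}_C^2$ near $0$.

*The topology.* By the Killing–Hopf theorem, the universal cover is $\mathbb H^D$, $\mathbb R^D$ or $\mathbb S^D$. Suppose a point $p$ has two distinct lifts $p_1,p_2$ that are not antipodal. Exactly one line passes through them.

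Let $U$ be an evenly covered ball about $p$ from Claim 1. In the sheet containing $p_2$, choose $q$ off that line. A line through $p_1$ and $q$ meets this sheet in a chord that misses $p_2$. Its projection contains both $p$ and a chord of $U$ that misses $p$. This contradicts Claim 1. Hence $\mathcal M$ is $\mathbb M_C^D$ or $\mathbb S^D$.

*The sphere.* Suppose $\mathcal M=\mathbb S^D$, with coordinate vectors $e_0,\dots,e_D$. Choose $\delta<\pi/8$ such that $f=\sin^2$ on $[0,4\delta]$. Take $m$ copies of $e_0$, where $mf(\delta)>4f(\pi)$, and the four points
$$q^\pm=\cos(2\delta)e_0\pm\sin(2\delta)e_1,\qquad x^\pm=\pm\cos(\delta)e_0+\sin(\delta)e_2.$$
Every optimal point or line meets $B(e_0,\delta)$. Such a line is antipodally symmetric, so it is within $3\delta$ of all the data. Its $f$-cost therefore equals its $\sin^2$-cost. The second-moment matrix is diagonal, and its first two entries strictly exceed the others. So the only optimal line is the great circle $T$ through $e_0$ and $e_1$.

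Let $y\in T\cap B(e_0,\delta)$ and $y_s=\cos(s)y+\sin(s)e_2$. Each data point $x\ne x^-$ contributes $1-\langle x,y_s\rangle^2$ to the summed cost of $y_s$. At $s=0$, the derivative of this term is zero for $e_0$ and $q^\pm$, and negative for $x^+$. The distance to $x^-$ also decreases, so its contribution does not increase. Hence $y$ is not optimal, contradicting statement 2.

*The distortion.* We now have $\mathcal M=\mathbb M_C^D$, and $f$ is standard by Theorem 2. It remains to exclude $f(\pi/2)>1$ when $C=1$.

For the data $(e_0,e_0,e_1)$, the summed $\sin^2$-cost of a point $y$ is $3-2y_0^2-y_1^2\ge1$, with equality only at $e_0$. If $f(\pi/2)>1$, the summed $f$-cost exceeds $1$ everywhere. Yet it tends to $1$ as $y\to e_0$ along the line through $e_0$ and $e_1$. So no optimal point exists, again contradicting statement 2. ∎

### 10) Theorem 5

**Lemma 2.** *Let $\mathcal Z$ be a manifold of dimension less than $k$. Let $\Psi:\mathcal Z\times\mathcal M\to\mathbb R^k$ be smooth, and analytic in its second argument. Suppose that $1,\Psi_1(z,\cdot),\dots,\Psi_k(z,\cdot)$ are linearly independent for every $z$. If $N\ge k^2$, the data sets for which $\sum_n\Psi(z,x_n)=0$ for some $z$ form a null set.*

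*Proof.* It suffices to cover the zero set in $\mathcal Z\times\mathcal M^N$ by countably many submanifolds of codimension $k$. These have dimension less than $ND$, so their projections to $\mathcal M^N$ are null. Where the differential in the data is onto, the implicit function theorem provides such a submanifold.

For the remaining points, define
$$h(z,y_1,\dots,y_k)=\det\sum_{i=1}^k d_x\Psi(z,y_i)\,d_x\Psi(z,y_i)^*.$$
For each $z$, the ranges of $d_x\Psi(z,x)$ together span $\mathbb R^k$. Otherwise a nontrivial combination of the components would be constant. So $h(z,\cdot)$ is a nonzero analytic function on $\mathcal M^k$.

Where the differential in the data is not onto, $h$ vanishes on each of $k$ fixed disjoint blocks of $k$ data points. Use global normal coordinates on $\mathcal M$. Each of these zeros has finite order. So for each block, some partial derivative $\partial_y^\nu h$ vanishes there while its $y$-gradient does not. The resulting $k$ equations have independent differentials, because the blocks are disjoint. There are countably many choices of the multi-indices $\nu$. ∎

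On a Hadamard manifold, normal and Fermi coordinates are global. Here they are analytic and depend smoothly on $(p,e)$. Also, $f'(r)/r$ and $g'(\rho)/\rho$ are analytic functions of $r^2$ and $\rho^2$. So the difference $\psi_{\xi,\eta}(x)$ between the two sides of (3) is analytic on $\mathcal M$.

Each $\psi_{\xi,\eta}$ vanishes at $p$, so none is a nonzero constant. If $p$ and its line are both optimal, then (2) gives $\sum_n\psi_{\xi,\eta}(x_n)=0$ for all $(\xi,\eta)$.

The pairs $(\xi,\eta)$ form a space of dimension $3D-2$. By Proposition 3, the functions $\psi_{\xi,\eta}$ form a space of dimension at least $2D-1$. Let $\mathcal E$ be the closed subset of the unit tangent bundle where this dimension equals $2D-1$. On $\mathcal E$ we have $\dim\mathcal R(p,e)=D-1$.

The unit tangent bundle has dimension $2D-1$. Away from $\mathcal E$, we can locally select $2D$ independent functions and apply Lemma 2 with $k=2D$. Countably many such neighborhoods suffice.

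If the curvature is constant, then $\mathcal E$ is empty. Otherwise Proposition 3 and analyticity would make both distortions standard. If the curvature is not constant, $\mathcal E$ lies in the zero set of the nonzero analytic function $\|R(0)-C_fI\|^2$ on the connected unit tangent bundle. As in the proof of Lemma 2, countably many smooth hypersurfaces cover this set. They have dimension $2D-2$, and we apply the lemma locally on each with $k=2D-1$. This proves the first assertion.

For the second assertion, let $\mathcal I$ be the manifold of all nested pairs $(S,T)$. Its dimension is $(L+1)(D-L)+(K+1)(L-K)$. In the notation of the proof of Proposition 2, take
$$\psi_{\xi,\eta}=\tilde f'(a)\,\dot a-\tilde g'(b)\,\dot b.$$
These functions are analytic on $\mathcal M$ and vanish on $S$. They sum to zero over the data when $S$ and $T$ are optimal. By Proposition 2, the map $(\xi,\eta)\mapsto\psi_{\xi,\eta}$ is injective. Since $\dim\mathcal A+\dim\mathcal B>\dim\mathcal I$, Lemma 2 applies locally on $\mathcal I$ with $k=\dim\mathcal I+1$. ∎
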